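# Many Bits per Layer: The VC Dimension of Deep Networks and the Complexity of the Permanent

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks with $W$ weights and $L$ layers have VC dimension roughly $WL$. For piecewise polynomial activations such as squared ReLU, the known bounds have stood at roughly $WL$ and $WL^2$ since 1998, and an equally old gap remains for recurrent networks. We connect both gaps to algebraic complexity. If the permanent has polynomial-size arithmetic circuits, then networks of size polynomial in their depth have VC dimension $\Omega(WL^2/\log L)$. Hence *any polynomial improvement in the depth exponent of the upper bound would prove $\mathsf{VP}\neq\mathsf{VNP}$*. So would a near-linear upper bound for recurrent piecewise polynomial or sigmoid networks. We also improve the quadratic bound unconditionally for *single-index* networks, the class in which bit-extraction lower bounds are proved. At polynomial size, their VC dimension is $O(WL^2/\log L)$. For this class the classical bound is therefore not tight, and any further asymptotic improvement would separate $\mathsf{VP}$ from $\mathsf{VNP}$.

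## 1 Introduction

A long line of work on the sample complexity of neural networks has nearly determined the VC dimension of ReLU networks. With $W$ weights and $L$ layers, it lies between $\Omega(WL\log(W/L))$ and $O(WL\log W)$ (Bartlett et al., 2019). The upper bound depends on the activation being piecewise *linear*. With a piecewise *polynomial* activation, each layer can double the degree of the function computed, and the known bound becomes $O(WL^2+WL\log W)$ (Bartlett et al., 1998).

Recurrent networks present a similar picture. With $w$ weights and inputs of length $k$, Koiran and Sontag (1998) proved a lower bound of $\Omega(wk)$. Their upper bounds are $O(w^2k)$ for piecewise polynomial activations and $O(w^4k^2)$ for the sigmoid. They asked for these gaps to be closed, and Dooley et al. (2026) report that the problem is still open. This leaves two questions about what multiplication adds to depth:

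1. **Linear Growth:** Can the near-linear upper bound for ReLU be extended to activations that multiply?
2. **Quadratic Growth:** If not, can bit extraction, the standard lower-bound technique, show that $WL^2$ is tight?

We approach both by asking how many bits of one real parameter a network can read per layer. Our main tool is Lemma 1, a block of depth $O(\log n)$ that computes an $n$-bit quotient and its remainder, for numbers stored as exponents. Its size is polynomial in the circuit complexity of an explicit polynomial in $\mathsf{VNP}$. Repeating the block performs long division at a rate of $\Omega(n/\log n)$ bits per layer.

For the first question, this shows that **a positive answer requires proving Valiant's conjecture**. An upper bound of $WL^{2-\varepsilon}\,\mathrm{polylog}\,W$ for feedforward networks would imply $\mathsf{VP}\ne\mathsf{VNP}$ (Corollary 1.1). So would a bound of $w^{1+o(1)}k$ for recurrent networks (Corollary 2.1). Extending the ReLU bound $O(WL\log W)$ to squared ReLU would even give an almost optimal exponential circuit lower bound (Corollary 1.2).

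For the second question, **the answer is no, unconditionally**. A bit-extraction network selects one trainable number and decodes it with a fixed network. We show that all such networks, at size polynomial in $L$, have VC dimension $O(WL^2/\log L)$ (Theorem 3). This has the same order as our conditional lower bound.

We do not close the two gaps for general networks. We show that closing either from above is at least as hard as separating $\mathsf{VP}$ from $\mathsf{VNP}$. For single-index networks, we lower the upper bound exactly to the point where this obstacle begins.

## 2 Preliminaries: Deep and Recurrent Networks

A **feedforward architecture** is a directed acyclic graph with one sink, in which some sources are marked as inputs. Every other node is a *unit*. A unit applies an activation to its *argument*, an affine function of its predecessors' values. The sink has the identity activation, and the predicted label is $1$ exactly when its value is positive. In a **$\psi$-network**, all other units have activation $\psi$.

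The *size* is the number of weights and biases. The *layer* of a unit is the length of the longest path ending there, and the *depth* is the layer of the sink. Let $\mathrm{VC}_\psi(W,L)$ be the largest VC dimension of a $\psi$-architecture of size at most $W$ and depth at most $L$, with weights ranging over $\mathbb R$.

A **recurrent $\psi$-network** reads scalars $u_1,\dots,u_k$, updates
$$h_t=\psi(Ah_{t-1}+Bu_t+b),$$
and predicts $1$ exactly when an affine function of $h_k$ is positive. The architecture specifies which weights, including the entries of $h_0$, are fixed to zero. Its size is the number of remaining weights. Let $\mathrm{VC}^{\mathrm{rec}}_\psi(w,k)$ be the largest VC dimension on $\mathbb R^k$ of such an architecture of size at most $w$.

**Definition 1 (Single-index networks).** A single-index $\psi$-network has one additional identity unit, which computes $\tau=\langle\theta,x\rangle$ from the input $x$. Only $\theta$ is trainable. The other units may read both $\tau$ and $x$, and their weights are frozen at arbitrary real values.

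Logarithms are base 2. Constants may depend on $\psi$.

### 2.1 Activations

We describe our constructions as **basic networks**, in which each unit may use any of the activations $t$, $t^2$ and $\mathrm{step}(t)=\mathbb 1[t>0]$. These networks can multiply, since $4uv=(u+v)^2-(u-v)^2$.

**Definition 2 (Admissible activations).** An activation $\psi$ is admissible if there is a constant $c$ such that each basic activation is a limit of functions
$$\alpha_0+\sum_{r=1}^c\alpha_r\psi(\beta_rt+\gamma_r).$$
Convergence must be uniform on compact subsets of $\mathbb R$, or of $\mathbb R\setminus\{0\}$ in the case of $\mathrm{step}$.

Squared ReLU and the sigmoid are admissible. On finitely many inputs, a basic network can be converted to a $\psi$-network of the same depth and proportional size, provided it never takes the sign of zero. Appendix A proves these facts (Lemmas 2 and 3).

### 2.2 Arithmetic Circuits

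An arithmetic circuit computes a polynomial from variables and arbitrary complex constants using binary additions and multiplications. Let $s(n)$ be the minimum number of gates needed for the **clique polynomial**
$$Z_n(X)=\sum_{S\subseteq\{0,\dots,n-1\}}\ \prod_{\substack{i\le j\\ i,j\in S}}X_{ij}=\sum_{b\in\{0,1\}^n}\ \prod_{i\le j}\bigl(1+b_ib_j(X_{ij}-1)\bigr).$$
The second expression places this family in $\mathsf{VNP}$. Thus $s(n)=n^{O(1)}$ if $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb C$, or equivalently, if the permanent has polynomial-size circuits (Valiant, 1979). Trivially $s(n)=O(n^22^n)$.

We use the standard depth reduction theorem in the following form.

**Fact 1 (Valiant et al., 1983; Allender et al., 1998).** A polynomial of degree $d\ge 2$ with a circuit of size $s$ also has a circuit of size $(sd)^{O(1)}$ and depth $O(\log d)$ whose gates are binary products and linear combinations of unbounded fan-in.

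Carrying real and imaginary parts separately costs a constant factor in size and depth. Hence a basic network of size $(n\,s(n))^{O(1)}$ and depth $O(\log n)$ evaluates $Z_n$ exactly on real inputs.

## 3 Shallow Networks Can Divide in the Exponent

The usual way to read $n$ bits of a number at once is to compare it with $2^n$ thresholds. We instead let all $2^n$ candidate quotients compete inside one sum, which turns out to be a value of $Z_n$.

**Lemma 1 (Division).** For each $n\ge2$ there is a basic network of size $(n\,s(n))^{O(1)}$ and depth $O(\log n)$ with the following behavior. Let
$$\delta\ge2n,\qquad a\in\{0,\dots,2^n-1\},\qquad 0\le\rho\le\tfrac14,\qquad E=(a+\rho)\delta .$$
Suppose the network receives
$$y_i=\exp(2^{i+1}E)\quad(0\le i<n),\qquad c_\ell=\exp(-2^\ell\delta)\quad(0\le\ell<2n).$$
Then it computes the binary digits $a_0,\dots,a_{n-1}$ of $a=\sum_i 2^ia_i$ and the factors $g_i=\exp(-2^{i+1}a\delta)$ for $0\le i<n$. No step unit has argument zero.

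The products $y_ig_i$ encode the remainder $E-a\delta$ in the same way that the $y_i$ encode $E$.

*Proof.* We give each candidate quotient a weight that decays like a Gaussian in its distance from $E/\delta$. The true quotient outweighs all the others together, so a signed sum of the weights reveals any one of its bits.

**Construction.** Set $X_{ii}=y_ic_{2i}$, and $X_{ij}=c_{i+j+1}$ for $i<j$. In parallel for each $i$, evaluate $Z_n$ with $X_{ii}$ replaced by $-X_{ii}$, and call the result $Z^{(i)}$. Output
$$a_i=\mathrm{step}(-Z^{(i)}),\qquad g_i=\prod_{j=0}^{n-1}\bigl(1+a_j(c_{i+j+1}-1)\bigr),$$
computing each product by a balanced tree. The size and depth bounds follow from Section 2.2.

**Correctness.** For $b\in\{0,1\}^n$, put $B=\sum_i2^ib_i$. Then
$$B^2=\sum_i2^{2i}b_i+\sum_{i<j}2^{i+j+1}b_ib_j.$$
The term of $Z_n(X)$ indexed by $b$ is therefore
$$\omega_B=\exp(2BE-\delta B^2)=\exp\bigl(\delta(a+\rho)^2\bigr)\exp\bigl(-\delta(B-a-\rho)^2\bigr).$$
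Every integer $B\ne a$ satisfies $(B-a-\rho)^2-\rho^2\ge1-2\rho\ge\frac12$. Consequently
$$\sum_{B\ne a}\omega_B\le2^ne^{-\delta/2}\omega_a\le(2/e)^n\omega_a<\omega_a .$$
So $Z^{(i)}=\sum_b(-1)^{b_i}\omega_B$ is nonzero, and it is negative exactly when bit $i$ of $a$ is $1$. The digits are thus correct. Finally, $g_i=\prod_jc_{i+j+1}^{a_j}=\exp(-2^{i+1}a\delta)$. ∎

The parabola behind this proof is known. Hrubeš and Yehudayoff (2021) note that the Newton polytope of the clique polynomial has a planar projection with $2^n$ vertices. Similar polynomials are used to derive circuit lower bounds from the real $\tau$-conjecture and its variants (Koiran, 2011; Koiran, Portier, Tavenas and Thomassé, 2015). Selecting a quotient from all candidates is also how attention divides in Merrill and Sabharwal (2025, Lemma 1), where each candidate occupies a token. The feature of Lemma 1 that matters here is that it returns *all* the powers needed for the next division. Recomputing them by squaring would cost $n$ layers each time.

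## 4 Small Circuits Give Near-Quadratic Growth in Depth

Earlier constructions read one bit per constant number of layers (Bartlett et al., 1998), or $\Theta(\log(W/L))$ bits (Bartlett et al., 2019). We keep their outline, in which the input selects a parameter and then one of its bits, and use Lemma 1 as the decoder.

**Theorem 1 (Feedforward Networks).** For every admissible $\psi$ there is a constant $C$ such that, whenever $n\ge2$, $L\ge Cn$ and $W\ge(L\,s(n))^C$,
$$\mathrm{VC}_\psi(W,L)\ \ge\ \frac{WL\,n}{C\log n}.$$
The same lower bound holds for single-index $\psi$-networks.

*Proof.* We build a basic network with $P$ trainable weights that shatters $PKn$ inputs, and choose $P$ and $K$ at the end. The inputs are indexed by triples $(p,j,i)$ with $1\le p\le P$, $1\le j\le K$ and $0\le i<n$. Each input consists of a one-hot encoding of $p$ and a one-hot encoding of $(j,i)$.

**Encoding.** Fix a labeling. For each $p$, let $a^{(p,j)}\in\{0,\dots,2^n-1\}$ be the number whose bit $i$ is the label of $(p,j,i)$. Define
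$$\delta_j=2n\cdot2^{(n+2)(K-j)},\qquad E_{p,j}=\sum_{j'=j}^Ka^{(p,j')}\delta_{j'},\qquad\theta_p=\exp(2E_{p,1}). \tag{1}$$
We claim that $E_{p,j+1}\le\delta_j/4$. For $j=K$ the left side is zero. If the claim holds for $j\ge2$, then
$$E_{p,j}\le(2^n-1)\delta_j+\delta_j/4<2^n\delta_j=\delta_{j-1}/4,$$
which is the claim for $j-1$. Hence $E=E_{p,j}$ and $\delta=\delta_j$ satisfy the hypotheses of Lemma 1, with quotient $a^{(p,j)}$ and remainder $E_{p,j+1}$.

**Initial layers.** One identity unit with weights $\theta_1,\dots,\theta_P$ reads the encoding of $p$ and returns $\theta_p$. Squaring $n-1$ times gives $y_i=\exp(2^{i+1}E_{p,1})$ for all $i<n$.

**Repeated layers.** Apply $K$ copies of the block from Lemma 1. In copy $j$, the numbers $c_\ell=\exp(-2^\ell\delta_j)$ are supplied by biases, which do not depend on the labeling. After each copy, replace $y_i$ by $y_ig_i$. By induction, copy $j$ receives $y_i=\exp(2^{i+1}E_{p,j})$ and returns the bits of $a^{(p,j)}$.

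**Final layers.** Take the inner product of all $Kn$ bits with the encoding of $(j,i)$, and subtract $\frac12$. The result is $\frac12$ if the label of $(p,j,i)$ is $1$, and $-\frac12$ otherwise.

**Size and depth.** The depth is $n+O(K\log n)$. For large enough $C$, we can therefore take $K=\Theta(L/\log n)$ within depth $L$. The size is then $P+(L\,s(n))^{O(1)}$. No step argument or output is zero, so Lemma 3 gives a $\psi$-network, or a single-index $\psi$-network, with the same labels and proportional size. For large enough $C$, we can take $P=\Theta(W)$ within size $W$. Thus $PKn=\Omega(WLn/\log n)$. ∎

**Corollary 1.1.** Let $\psi$ be admissible. If $\mathsf{VP}=\mathsf{VNP}$, there is a constant $\beta$ such that, for all large $L$ and all $W\ge L^\beta$,
$$\mathrm{VC}_\psi(W,L)=\Omega(WL^2/\log L),$$
and the same holds for single-index networks. In particular, for any $\varepsilon>0$, the bound $\mathrm{VC}_\psi(W,L)\le WL^{2-\varepsilon}\,\mathrm{polylog}\,W$ implies $\mathsf{VP}\neq\mathsf{VNP}$.

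*Proof.* Take $n=\lfloor L/C\rfloor$ in Theorem 1, so that $(L\,s(n))^C=L^{O(1)}$. For the last statement, take $W=\lceil L^\beta\rceil$. ∎

**From Sample Complexity to Circuit Lower Bounds.** Theorem 1 makes no complexity assumption, so it can also be read in reverse, as a lower bound on $s(n)$.

**Corollary 1.2.** If $\mathrm{VC}_\psi(W,L)=O(WL\log W)$ for some admissible $\psi$, then $s(n)\ge2^{\Omega(n/\log n)}$.

*Proof.* Take $L=\lceil Cn\rceil$ and $W=\lceil(L\,s(n))^C\rceil$. Comparing the two bounds gives $n/\log n=O(\log n+\log s(n))$. ∎

Complexity barriers are already known for depth separation (Vardi and Shamir, 2020). Also, Koiran and Perifel (2009) showed that small circuits for hard polynomial families would speed up the location of a real point among sign conditions. To our knowledge, no such barrier was known for upper bounds on the VC dimension of neural networks.

## 5 Small Circuits Give Superlinear Growth in Recurrent Networks

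The $K$ blocks in Theorem 1 differ only in the constants $c_\ell$, which are all powers of $e^{-\delta_j}$. A recurrent network can therefore reuse one block, provided it reads $e^{-\delta_j}$ from its input early enough to prepare those powers.

**Theorem 2 (Recurrent Networks).** For every admissible $\psi$ there is a constant $C$ such that, whenever $n\ge2$, $k\ge Cn\log n$ and $w\ge(n\,s(n))^C$,
$$\mathrm{VC}^{\mathrm{rec}}_\psi(w,k)\ \ge\ \frac{wk\,n}{C\log n}.$$

The proof is in Appendix B.

**Corollary 2.1.** Let $\psi$ be admissible. If $\mathsf{VP}=\mathsf{VNP}$, there is a $\gamma>0$ such that $\mathrm{VC}^{\mathrm{rec}}_\psi(w,k)\ge w^{1+\gamma}k$ for all large $w$ and all $k\ge w$.

*Proof.* Choose $\beta\ge2$ with $(n\,s(n))^C\le n^\beta$ for all $n\ge2$. Apply Theorem 2 with $n=\lfloor w^{1/\beta}\rfloor$, and take $\gamma=1/(2\beta)$. ∎

Thus, showing that Koiran and Sontag's lower bound is tight up to a factor $w^{o(1)}$ would prove $\mathsf{VP}\ne\mathsf{VNP}$. This applies both to the sigmoid and to the class of piecewise polynomial activations.

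## 6 Single-Index Networks Cannot Reach Quadratic Growth

Corollary 1.1 falls short of $WL^2$ by a factor of $\log L$. We now show that every single-index construction must lose this factor.

The classical argument treats one layer at a time. A unit in layer $\ell$ has degree $2^{O(\ell)}$, so it may cut each existing region into $2^{O(\ell)}$ parts. Multiplying over layers gives the factor $2^{O(L^2)}$ in the counts of Bartlett et al. (1998) and Telgarsky (2016).

Our observation is that several consecutive layers draw their polynomials from one space of moderate dimension, whichever pieces of the activation they use. We can then pay for the degree once per group of layers. To bound zeros by dimension we use Wronskians, a method that goes back to Pólya (1922) and was applied to arithmetic circuits by Koiran, Portier and Tavenas (2015).

**Theorem 3 (Single-Index Upper Bound).** Let $\psi$ be piecewise polynomial with finitely many pieces. Every single-index $\psi$-network of size $W\ge2$ and depth $L$ has VC dimension
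$$O\!\left(\frac{WL^2}{\log(2+L/\log W)}+WL\log W\right).$$

*Proof.* Suppose $\psi$ has at most $p\ge1$ breakpoints and degree at most $d\ge2$. Treat $0$ as the breakpoint of the sink. Fix an input $x$, and view all units as functions of a free real variable $\tau$, the value of the index unit.

A *piece* is a point or an open interval. Call a partition of $\mathbb R$ into pieces *$\ell$-valid* if, on each piece, the argument of every unit in layers up to $\ell$ stays below, at, or above each of its breakpoints. On each piece, these units are polynomials in $\tau$ of degree at most $d^\ell$. Let $N_\ell$ be the minimum size of an $\ell$-valid partition, so $N_0=1$.

**A group of layers.** Fix $t\ge1$ with $\ell+t\le L$, and an interval $I$ of an $\ell$-valid partition. Let $f_1,\dots,f_U$, with $U\le W$, be the polynomials computed on $I$ in layers up to $\ell$. Let $V$ be the span of all products of at most $d^t$ factors from $\tau,f_1,\dots,f_U$, including the empty product. Then
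$$\dim V\le R:=(W+2)^{d^t},$$
and every member of $V$ has degree at most $d^L$. By Lemma 4, removing at most $R^2d^L$ points from $I$ leaves intervals on each of which every nonzero member of $V$ has fewer than $R$ zeros.

Now refine these intervals for layers $\ell+1,\dots,\ell+t$ in turn. On a current interval, all earlier units use a fixed piece of $\psi$. So the argument of a unit in the next layer, minus any breakpoint, agrees there with a member of $V$. It is either identically zero or has fewer than $R$ zeros in that interval. Each layer therefore splits each interval into at most $2WpR$ pieces. We obtain
$$N_{\ell+t}\le N_\ell\,(2R^2d^L+1)\,(2WpR)^t,$$
and hence
$$\log N_{\ell+t}\le\log N_\ell+O(L+t\,d^t\log W).$$

**All layers.** Split the network into groups of $t\le L$ layers, shortening the last group if needed. This gives
$$\log N_L=O(L^2/t+L\,d^t\log W).$$
Put $\lambda=L/\log W$. If $\lambda\ge d^2$, take $t=\lfloor\frac12\log_d\lambda\rfloor$. The second term is then at most $L^2/\sqrt\lambda$, so $\log N_L=O(L^2/\log\lambda)$. If $\lambda<d^2$, take $t=1$, which gives $O(L\log W)$. In both cases $N_L\le N$ for an integer $N$, independent of $x$, with
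$$\log N=O\bigl(L^2/\log(2+\lambda)+L\log W\bigr).$$

**Counting labelings.** Let $\theta\in\mathbb R^P$, where $P\le W$, and suppose $m\ge P$ inputs are shattered. The label of $x$ is determined by comparing $\langle\theta,x\rangle$ with at most $N$ numbers that depend only on $x$. All $m$ labels are thus determined by the signs, in $\{-,0,+\}$, of at most $mN$ affine functions of $\theta$. The standard count for hyperplane arrangements gives
$$2^m\le\sum_{i=0}^P2^i\binom{mN}{i}\le\left(\frac{2emN}{P}\right)^P .$$
So $2^{m/P}\le2eN\cdot m/P$, and $m=O(P\log(2N))$. ∎

The bound is $o(WL^2)$ whenever $\log W=o(L)$. This is exactly the regime in which the quadratic term of the classical bound dominates. Combining it with Corollary 1.1 gives a sharp threshold.

**Corollary 3.1.** For each fixed integer $\beta\ge1$, single-index squared ReLU networks of depth $L$ and size $W=L^\beta$ have VC dimension $O(WL^2/\log L)$. If their VC dimension is $o(WL^2/\log L)$ for every such $\beta$, then $\mathsf{VP}\ne\mathsf{VNP}$.

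## 7 Conclusion

We have related the VC dimension of networks that multiply to the size of arithmetic circuits. Small circuits for the clique polynomial would let a network of depth $L$ and polynomial size read $\Omega(L/\log L)$ bits of one parameter per layer. With a piecewise polynomial activation, no single-index network of that size can exceed this rate by more than a constant factor. Anyone who expects the near-linear VC bounds to be correct is therefore also conjecturing $\mathsf{VP}\ne\mathsf{VNP}$.

Some progress is not blocked by our results. One could try to extend Theorem 3 to networks in which every weight is trained. One could also try to replace $k^2$ by $k$ in the upper bound for recurrent sigmoid networks of fixed size.

## Limitations

We do not determine the order of $\mathrm{VC}_\psi$ or $\mathrm{VC}^{\mathrm{rec}}_\psi$. The lower bounds in Corollaries 1.1 and 2.1 assume $\mathsf{VP}=\mathsf{VNP}$, which is believed to be false. They identify an obstacle to proving upper bounds and are not evidence that the VC dimension is that large. Theorem 3 is unconditional, but it covers neither fully trainable networks nor the sigmoid. Finally, we work with exact real arithmetic, as the open problems do, and our constructions use weights far beyond practical precision.

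## A Building Blocks

### A.1 Changing the Activation

The limiting arguments in this subsection follow Koiran and Sontag (1997).

**Lemma 2.** Squared ReLU and the sigmoid are admissible.

*Proof.* For $\psi(t)=\max(t,0)^2$, we have $t^2=\psi(t)+\psi(-t)$ and $4t=(t+1)^2-(t-1)^2$. Moreover,
$$\tfrac12\bigl(\psi(\nu t+1)-2\psi(\nu t)+\psi(\nu t-1)\bigr)=\mathrm{step}(t)\qquad\text{for }|t|\ge1/\nu .$$
For the sigmoid $\sigma$, both $\sigma'(1)$ and $\sigma''(1)$ are nonzero. As $\nu\to\infty$,
$$\frac{\sigma(1+t/\nu)-\sigma(1)}{\sigma'(1)/\nu}\to t,\qquad\frac{\sigma(1+t/\nu)-2\sigma(1)+\sigma(1-t/\nu)}{\sigma''(1)/\nu^2}\to t^2,\qquad\sigma(\nu t)\to\mathrm{step}(t),$$
with the required uniformity. ∎

**Lemma 3.** Let $\psi$ be admissible. Consider a basic architecture, feedforward or recurrent, together with finitely many weight settings and finitely many inputs. Suppose that in each run the output is nonzero, as is the argument of every step unit with a path to the output in the unrolled graph. Then a $\psi$-architecture of the same kind and depth, larger by a constant factor, realizes the same labelings. If the feedforward settings differ only in one identity unit computing $\langle\theta,x\rangle$, the result can be taken to be single-index.

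*Proof.* Replace each unit other than the output by the $c$ units of the $\nu$-th approximant in Definition 2. Absorb the coefficients $\alpha_r$ into the weights and biases of the units that read it. This preserves depth and multiplies the size by $O(c^2)$. In the recurrent case, choose the initial values of the $c$ new units so that their affine combination equals the old initial value. This is possible because the approximants are eventually nonconstant.

Proceed in topological order through the units with a path to the output. If the argument of a unit converges to its original value as $\nu\to\infty$, then so does the simulated value of the unit. Indeed, near that argument the basic activation is continuous and the approximants converge uniformly. Hence each output converges to its original nonzero value, and one large $\nu$ preserves the labels in all the runs.

For the last statement, leave the designated unit unchanged. All other weights are then the same in every setting. ∎

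### A.2 Bounding Zeros by Dimension

**Lemma 4.** Let $V$ be a space of real univariate polynomials of degree at most $\Delta$, with $\dim V\le R$. There is a set of at most $R^2\Delta$ points such that, on any interval avoiding them, every nonzero $f\in V$ has fewer than $R$ zeros.

*Proof.* Fix a basis $g_1,g_2,\dots$ of $V$. Let $G_0=1$, and let $G_r$ be the Wronskian of $g_1,\dots,g_r$. Linearly independent polynomials have a nonzero Wronskian, and $\deg G_r\le r\Delta$. So the $G_r$ together have at most $R^2\Delta$ zeros. Let $I$ be an interval avoiding them.

Write $f=\sum_{i\le q}\alpha_ig_i$ with $\alpha_q\ne0$. Let $H_r$ be the Wronskian of $g_1,\dots,g_r,f$, so that $H_0=f$. Jacobi's identity for Wronskians states that
$$\left(\frac{H_{r-1}}{G_r}\right)'=\frac{G_{r-1}H_r}{G_r^2}.$$
By Rolle's theorem, $H_{r-1}$ has at most one more zero in $I$ than $H_r$ does. Since $H_{q-1}=\alpha_qG_q$ has none, $f$ has at most $q-1<R$. ∎

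## B Recurrent Network Proof

*Proof of Theorem 2.* We first describe a basic block that is iterated $J=2n+K$ times and reads three scalars per iteration. We then turn it into a recurrent network.

**Encoding.** The inputs to be shattered are indexed by $(p,j,i)$, where $1\le p\le P$, $2n<j\le J$ and $0\le i<n$. Given a labeling, define the digits $a^{(p,j)}$ as in Theorem 1 for $j>2n$, and set $a^{(p,j)}=0$ for $j\le2n$. Define $\delta_j$, $E_{p,j}$ and $\theta_p$ by (1), with $J$ in place of $K$.

**Preparing powers.** A *pipeline* has state variables $r_{\ell,i}$ for $0\le i\le\ell<2n$. In each iteration it receives a number $u$ and simultaneously updates
$$r_{0,0}\leftarrow u,\qquad r_{\ell,i}\leftarrow r_{\ell-1,i}\ \ (i<\ell),\qquad r_{\ell,\ell}\leftarrow r_{\ell-1,\ell-1}^2\ \ (\ell\ge1).$$
At the start of iteration $j>2n$, its last row holds $u^{2^i}$ for all $i<2n$, where $u$ was received in iteration $j-2n$. For $j\le2n$, the last row holds the powers of any number we choose, by loading that number's powers into row $2n-j$ of the initial state. The block contains two pipelines.

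The first pipeline receives the first input scalar. In iteration $j$, this scalar is $e^{-\delta_{j+2n}}$, or $1$ if $j+2n>J$. The pipeline is preloaded with $e^{-\delta_1},\dots,e^{-\delta_{2n}}$. It thus supplies $c_\ell=\exp(-2^\ell\delta_j)$ in every iteration $j$.

The second input scalar is always $p$. With $\theta_0=0$, two consecutive layers with $O(P)$ weights compute
$$\theta_p=\sum_{q=1}^P(\theta_q-\theta_{q-1})\,\mathrm{step}(p-q+\tfrac12).$$
The second pipeline receives this number and is preloaded with ones. Its last row supplies $z_i=1$ in iterations $j\le2n$, and $z_i=\theta_p^{2^i}$ afterwards.

**Dividing.** The state also holds $v_0,\dots,v_{n-1}$, initially $1$. Each iteration applies Lemma 1 to $y_i=z_iv_i$ and the $c_\ell$, and then updates $v_i\leftarrow v_ig_i$.

The first $2n$ iterations are valid divisions with $E=0$. They return quotient zero and leave $v_i=1$. At the start of any later iteration $j$, induction gives
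$$v_i=\exp\Bigl(-2^{i+1}\sum_{j'<j}a^{(p,j')}\delta_{j'}\Bigr),$$
so $y_i=\exp(2^{i+1}E_{p,j})$. That iteration therefore returns the bits $a_0,\dots,a_{n-1}$ of $a^{(p,j)}$.

**Selecting a bit.** For the input indexed by $(p,j,i)$, the third scalar $\iota$ equals $i$ in iteration $j$ and $-1$ in all other iterations. An accumulator starts at zero, and each iteration adds to it
$$\sum_{q=0}^{n-1}a_q\bigl(\mathrm{step}(\iota-q+\tfrac12)-\mathrm{step}(\iota-q-\tfrac12)\bigr).$$
The accumulator ends with the label of $(p,j,i)$, and the output is its value minus $\frac12$. No step argument is zero in any iteration. The input sequences do not depend on the labeling.

**One layer per time step.** The block has depth $D=O(\log n)$, and we may assume $D\ge3$. Let it read $p$ in its first layer and the other two scalars in its second and third layers. Insert identity units so that edges join only consecutive layers, the first layer reads the old state, and the last layer holds the new state. The $O(P)$ weights that compute $\theta_p$ already join consecutive layers. The size is therefore $O(P)+(n\,s(n))^{O(1)}$.

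Make every unit of the block a coordinate of the recurrent state, with the first layer reading the last. By induction, at time $(j-1)D+\ell$, layer $\ell$ holds its values from iteration $j$. Values that this layer takes at other times have no path to the output. Supply the three scalars at the corresponding times and zeros at all other times. Take $J=\lfloor k/D\rfloor$, and delay the output through $k-JD<D$ identity units.

For large enough $C$, the hypothesis $k\ge Cn\log n$ gives $K=J-2n=\Omega(k/\log n)$. The hypothesis $w\ge(n\,s(n))^C$ allows $P=\Theta(w)$, even after Lemma 3 is applied. The resulting recurrent $\psi$-architecture shatters $PKn=\Omega(wkn/\log n)$ sequences of length $k$. ∎
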